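\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\wh}{\widehat}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}

\title{A Short Route through Softmax: Provable Optimization from One Relative Perturbation Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The denominator of softmax couples all neurons, which complicates the analysis of training. Cao, Liang, Shi and Song showed that gradient descent fits the training data with an over-parameterized two-layer softmax network. We give a short, self-contained proof of their theorem, with the same width, learning rate and number of steps, and with both hidden constants equal to $1$. The proof rests on one deterministic observation: at distance $R$ from a symmetric initialization, every entry of the Jacobian has changed by a relative error of at most $e^{4R}-1$. A standard potential argument then gives linear convergence in terms of the trace and the least eigenvalue of the initial Neural Tangent Kernel (NTK). Probability is needed only to bound that trace, and one use of Markov's inequality suffices. The same lemmas also permit a smaller width and a larger learning rate.
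\end{abstract}

\section{Introduction}\label{sec:intro}

Large language models are built on the Transformer~\cite{vsp17}, whose attention layers use softmax to turn scores into weights. A basic model for studying how such a layer learns is the two-layer network with $m$ hidden neurons,
\begin{align*}
F(W,x,a)_\ell = m \cdot \langle a_\ell, \mathrm{softmax}(W^\top x) \rangle .
\end{align*}
The main theorem of Cao, Liang, Shi and Song~\cite[Theorem 4.2]{clss24} concerns this model. It says that Gradient Descent (GD) fits $n$ samples in dimension $d$ with $\lambda^{-2}(nd)^{2+o(1)}$ neurons, where $\lambda$ is the least eigenvalue of the initial NTK.

\begin{table}[!ht]
\centering
\caption{The two proofs compared. The count for \cite{clss24} covers its Appendices B--E. The last two rows give sufficient values for scalar outputs, initial variance $1$, success probability $0.99$ and training error $\epsilon$. Our entries in those rows come from Corollary~\ref{cor:fast}, which uses a larger learning rate.}
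\label{tab:compare}
\smallskip
\small
\begin{tabular}{lll}
\hline
 & \cite{clss24} & This paper \\
\hline
Lemmas and claims & 15 & 3 \\
Perturbation & Gram matrix, five terms & Jacobian, one relative error \\
One GD step & four terms, bounded separately & one expanded square \\
Probability & Gaussian tails, Hoeffding, Hanson--Wright & Markov, once \\
Width $m$ & $\lambda^{-2} n^{2+o(1)}$ & $O(\lambda^{-2} n^2)$ \\
Steps $\wh T$ & $\lambda^{-2} n^{2+o(1)} \log(n/\epsilon)$ & $O(\lambda^{-1} n \log(n/\epsilon))$ \\
\hline
\end{tabular}
\end{table}

Their proof tracks the numerator and the denominator of softmax separately. This produces extra terms in each GD step, and concentration inequalities are invoked along the trajectory to control them. So we ask:
\begin{center}
\textit{$(*)$ Does the softmax denominator need an analysis of its own?}
\end{center}
It does not. A small change of the weights multiplies each softmax probability by a number close to $1$. Under symmetric initialization, the entries of the Jacobian inherit this property, and the convergence argument needs nothing more. Table~\ref{tab:compare} shows what is saved. This paper contributes the following.
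\begin{itemize}
\item {\bf A Short Proof:} We prove the main theorem of \cite{clss24} from three elementary lemmas (Theorem~\ref{thm:main}). No result of that paper, and no outside convergence theorem, is assumed.
\item {\bf A Deterministic Criterion:} Convergence holds for every symmetric initialization that satisfies two explicit inequalities (Lemma~\ref{lem:induction}). This also yields better parameters (Corollary~\ref{cor:fast}).
\end{itemize}

\section{Related Works}\label{sec:related}

\subsection{Neural Tangent Kernel}
The NTK was introduced in \cite{jgh18}. One family of convergence proofs follows the Gram matrix during training, e.g., \cite{dzps19,mosw22} for ReLU and \cite{gms23} for the exponential activation. The proof in \cite{clss24} belongs to this family, and \cite{zhu26} formally verifies such an argument for gradient flow with bounded smooth activations. A second family treats training as nonlinear least squares and imposes conditions on the Jacobian or the Hessian~\cite{os19,os20,cob19,lzb22}. Working with the Jacobian in place of its Gram matrix also reduces the width in \cite{lyu26}. In method, our closest predecessors are Oymak and Soltanolkotabi~\cite{os19,os20}. Section~\ref{sec:novelty} says what we take from them.

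\subsection{Softmax and Attention}
Convergence results for related models cover long prefixes~\cite{lssy24}, shallow Transformers~\cite{ace26} and preconditioned training of self-attention~\cite{gsb26}. For the theorem considered here, we know of no earlier proof other than the original. The multiplicative stability of softmax is classical. For example, it is the reason why the exponential mechanism is differentially private~\cite{mt07}.

\paragraph{Roadmap.}
Section~\ref{sec:prelim} sets up the problem, and Section~\ref{sec:main} states the results. Section~\ref{sec:overview} presents the three lemmas and compares them with earlier arguments. Section~\ref{sec:conclusion} concludes. The full proof is in Appendices~\ref{app:basic} and~\ref{app:induction}.

\section{Preliminary}\label{sec:prelim}

The setting is that of \cite{clss24}, with the output dimension $k$ left free.

\medskip\noindent{\bf Notations.}
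We write $[n]=\{1,\dots,n\}$. The indices $i\in[n]$, $\ell\in[k]$ and $r\in[m]$ run over samples, outputs and neurons. The Euclidean, Frobenius and spectral norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|$. Weight matrices and prediction matrices are read as vectors whenever a Jacobian or its transpose acts on them.

\subsection{Model, Data, and Algorithm}

{\bf Data.} The samples $(x_i,y_i)\in\R^d\times\R^k$ are fixed and satisfy $\|x_i\|_2\le1$ and $\|y_i\|_2\le1$. Thus $Y:=[y_1,\dots,y_n]$ has $\|Y\|_F^2\le n$.

\begin{definition}[Model]
For $W=[w_1,\dots,w_m]\in\R^{d\times m}$ and $a_1,\dots,a_k\in\{-1,+1\}^m$, the softmax vectors $\cS_i(W)\in\R^m$ and the predictions $F(W)\in\R^{k\times n}$ are
\begin{align*}
\cS_{i,r}(W):=\frac{\exp(\langle w_r,x_i\rangle)}{\sum_{q=1}^m\exp(\langle w_q,x_i\rangle)},
\qquad
F_{\ell,i}(W):=m\langle a_\ell,\cS_i(W)\rangle .
\end{align*}
\end{definition}

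Let $J(W)\in\R^{nk\times md}$ be the Jacobian of $F$. By the quotient rule, its block for output $(\ell,i)$ and neuron $r$ is
\begin{align}\label{eq:jacobian}
\frac{\partial F_{\ell,i}(W)}{\partial w_r}
= m\,\cS_{i,r}(W)\,\big(a_{\ell,r}-\langle a_\ell,\cS_i(W)\rangle\big)\,x_i^\top .
\end{align}

\begin{definition}[Gradient descent]
Only $W$ is trained. GD on the loss $\frac12\|F(W)-Y\|_F^2$ with learning rate $\eta$ is
\begin{align*}
W(\tau+1)=W(\tau)-\eta\,J(W(\tau))^\top(F(\tau)-Y),
\qquad F(\tau):=F(W(\tau)).
\end{align*}
\end{definition}

\subsection{Neural Tangent Kernel}

\begin{definition}[Kernel]
Let $\cS_i^*:=\cS_i(W(0))$ and $J^*:=J(W(0))$. The initial kernel is $H^*:=\frac1m J^*(J^*)^\top$, and $\lambda:=\lambda_{\min}(H^*)$.
\end{definition}

By Eq.~\eqref{eq:jacobian}, this is the same matrix as the $H^*$ of \cite{clss24}.

\begin{definition}[Symmetric initialization]\label{def:init}
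Let $m$ be even and $\sigma>0$. For $r\in[m/2]$, take independent vectors $w_{2r-1}(0)\sim\mathcal N(0,\sigma^2I_d)$ and uniform signs $a_{\ell,2r-1}$. Then put $w_{2r}(0):=w_{2r-1}(0)$ and $a_{\ell,2r}:=-a_{\ell,2r-1}$.
\end{definition}

The two neurons of each pair cancel. Together with Eq.~\eqref{eq:jacobian}, this gives
\begin{align}\label{eq:init}
\langle a_\ell,\cS_i^*\rangle=0,
\qquad F(0)=0,
\qquad
m\tr(H^*)=\|J^*\|_F^2=k\sum_{i,r}(m\cS^*_{i,r})^2\|x_i\|_2^2 .
\end{align}

\section{Main Results}\label{sec:main}

\begin{definition}\label{def:B}
For $\delta\in(0,0.1)$ and a constant $C>10$, let $B:=\max\{C\sigma\sqrt{\log(nd/\delta)},\,1\}$.
\end{definition}

The proof in \cite{clss24} relies on two conventions that its theorem statement leaves implicit. It sets $\sigma=1$ (Appendix C.1 there), and it takes $m=\poly(nd)$ with $C$ sufficiently large (proof of Lemma B.1 there). For us, either convention alone is enough.

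\begin{assumption}\label{ass:range}
At least one of $\sigma^2\le B$ and $m\le(nd/\delta)^{C^2}$ holds.
\end{assumption}

The first alternative covers all widths whenever $\sigma\le C$, and in particular when $\sigma=1$. The second covers polynomial widths for all $\sigma$. The assumption cannot simply be deleted: if both $\sigma$ and $m$ are unrestricted, the statement is false (Claim~\ref{cla:counter}).

\begin{theorem}[Main result]\label{thm:main}
Let $\epsilon,\delta\in(0,0.1)$, and let Assumption~\ref{ass:range} hold. With probability at least $1-\delta$ over the initialization, the following is true. If $\lambda>0$,
\begin{align*}
m\ge\lambda^{-2}n^2k^2\exp(18B)\log^2(nk/\delta)
\qquad\text{and}\qquad
\eta=\frac{0.1\lambda}{mn^2k^2\exp(16B)},
\end{align*}
then $\|F(\wh T)-Y\|_F^2\le\epsilon$ for every integer
\begin{align*}
\wh T\ge(m\eta\lambda)^{-1}\log(nk/\epsilon)=10\lambda^{-2}n^2k^2\exp(16B)\log(nk/\epsilon).
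\end{align*}
\end{theorem}

The case $k=d$ is Theorem 4.2 of \cite{clss24}, and the case $k=1$ is its Corollary 4.3. The conditions involving $\lambda$ appear inside the event because $\lambda$ depends on the initialization. The proof is in Appendix~\ref{app:main}.

The same lemmas give the following bounds, which do not need Assumption~\ref{ass:range}.

\begin{corollary}\label{cor:fast}
Let $\epsilon,\delta\in(0,0.1)$ and $M:=nk\exp(2\sigma^2)/\delta$. With probability at least $1-\delta$, if $\lambda>0$, $m\ge10^4\lambda^{-2}nM$ and $\eta=1/(4mM)$, then $\|F(\wh T)-Y\|_F^2\le\epsilon$ for every integer $\wh T\ge4\lambda^{-1}M\log(n/\epsilon)$.
\end{corollary}
\begin{proof}
By Part 1 of Lemma~\ref{lem:trace} and Markov's inequality, $\tr(H^*)\le M$ with probability at least $1-\delta$. Now apply Lemma~\ref{lem:induction} with $\|Y\|_F^2\le n$.
\end{proof}

\section{Technical Overview}\label{sec:overview}

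The key lemma measures the change of the Jacobian relative to its initial size. It holds for every outcome of the initialization and for every radius.

\begin{lemma}[Weight perturbation $\Rightarrow$ relative Jacobian perturbation]\label{lem:perturb}
If $\|W-W(0)\|_F\le R$, then
\begin{align*}
\|J(W)-J^*\|_F\le(e^{4R}-1)\,\|J^*\|_F .
\end{align*}
\end{lemma}

The reason is visible in Eq.~\eqref{eq:jacobian}, where two factors depend on $W$. The first is a softmax probability, whose relative change is at most $e^{2R}-1$. The second starts at $\pm1$ and moves by at most $e^{2R}-1$. Appendix~\ref{app:perturb} gives the details.

As long as the Jacobian stays near $J^*$, each GD step reduces the residual norm in proportion to the length of the step. The iterates therefore cannot travel far, and so the Jacobian does stay near $J^*$. This gives the next lemma, proved in Appendix~\ref{app:step}.

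\begin{lemma}[Induction]\label{lem:induction}
Fix any outcome of the initialization with $\lambda>0$. Suppose that
\begin{itemize}
\item $m\ge10^4\lambda^{-2}\tr(H^*)\,\|Y\|_F^2$,
\item $0<\eta\le1/(4m\tr(H^*))$.
\end{itemize}
Then, with $s:=\sqrt{m\lambda}$, every integer $\tau\ge0$ satisfies
\begin{itemize}
\item {\bf Weights Bound.} $\|W(\tau)-W(0)\|_F+\frac2s\|F(\tau)-Y\|_F\le\frac2s\|Y\|_F$.
\item {\bf Loss Bound.} $\|F(\tau)-Y\|_F^2\le(1-m\eta\lambda)^\tau\,\|Y\|_F^2$.
\end{itemize}
\end{lemma}

Only one random number remains to be estimated. We do this in Appendix~\ref{app:trace}.

\begin{lemma}[Trace at initialization]\label{lem:trace}
Under Definition~\ref{def:init}, we have
\begin{itemize}
\item Part 1. $\E[\tr(H^*)]\le nk\exp(2\sigma^2)$.
\item Part 2. If Assumption~\ref{ass:range} holds, then $\tr(H^*)\le nk\exp(4B)$ with probability at least $1-\delta$.
\end{itemize}
\end{lemma}

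\subsection{Technical Novelty and Comparison with Earlier Proofs}\label{sec:novelty}

{\bf The original proof.} Lemmas~\ref{lem:perturb} and~\ref{lem:trace} replace the thirteen estimates of \cite[Lemma B.1]{clss24} and the five-term kernel decomposition of its Lemma B.2. Appendix E of that paper splits the change of the loss into four terms $C_0,\dots,C_3$, and treats parts of $C_0$ and $C_1$ by concentration over the signs $a$. Those parts arise from separating the denominator from the numerator, and they never appear when Eq.~\eqref{eq:jacobian} is kept whole. Our proof does not use the randomness of the signs at all. Hence it also avoids the dependence between the signs and the trained weights.

\medskip\noindent{\bf General convergence criteria.} The potential in the Weights Bound, and the use of a Jacobian averaged along a step, come from \cite[Theorem 2.1]{os19} and \cite[Appendix G]{os20}. Appendix~\ref{app:step} is a condensed form of their argument, and we claim no novelty for it. Such criteria leave the model-specific estimates to the user. For instance, \cite[Theorem 2.1]{os19} asks for a Lipschitz bound on $J$ between any two points of a ball, or else for a deviation bound that shrinks with the condition number of $J$. Our contribution is to make the softmax-specific part almost immediate. We compare $J(W)$ only with $J^*$, where the term coming from the denominator vanishes, and we make the comparison relative. Lemmas~\ref{lem:perturb} and~\ref{lem:induction} therefore need no second derivatives and no bound on any individual logit.

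\section{Conclusion}\label{sec:conclusion}

The convergence of GD on two-layer softmax networks follows from a relative perturbation bound, one induction and one moment estimate. The argument recovers the main theorem of \cite{clss24} with explicit constants, and it is deterministic once $\tr(H^*)$ is bounded. We have not revisited the application to diffusion models in Section 6 of that paper.

\newpage
\appendix
\begin{center}\textbf{\LARGE Appendix}\end{center}

\noindent{\bf Roadmap.}
Section~\ref{app:basic} proves the two estimates that are specific to softmax. Section~\ref{app:induction} proves the main theorem and the induction lemma. Section~\ref{app:discussion}, which the proof does not use, explains why Assumption~\ref{ass:range} is present.

\section{Basic Estimates}\label{app:basic}

\subsection{Trace at Initialization}\label{app:trace}

\begin{proof}[Proof of Lemma~\ref{lem:trace}]
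For $p>0$, let $Z_p:=\frac1{nm}\sum_{i,r}(m\cS^*_{i,r})^p$. By Eq.~\eqref{eq:init}, $\tr(H^*)\le nkZ_2$.

Let $\bar w:=\frac1m\sum_r w_r(0)$. The AM--GM inequality, applied to the softmax denominator, gives
\begin{align*}
m\cS^*_{i,r}\le\exp(\langle w_r(0)-\bar w,\,x_i\rangle).
\end{align*}
The exponent is a centered Gaussian with variance $(1-2/m)\sigma^2\|x_i\|_2^2\le\sigma^2$. Hence $\E[Z_p]\le\exp(p^2\sigma^2/2)$, and the choice $p=2$ proves Part 1.

For Part 2, take $p:=2B/\sigma^2$, so that $\E[Z_p]\le e^{pB}$. By Markov's inequality, $Z_p\le e^{pB}/\delta$ with probability at least $1-\delta$. Definition~\ref{def:B} gives $e^{pB}\ge(nd/\delta)^{2C^2}$. So on this event:
\begin{itemize}
\item If $\sigma^2\le B$, then $p\ge2$, and Jensen's inequality gives $Z_2^{p/2}\le Z_p\le e^{2pB}$.
\item If $m\le(nd/\delta)^{C^2}$, then $Z_2^{p/2}\le\max_{i,r}(m\cS^*_{i,r})^p\le nmZ_p\le e^{2pB}$.
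\end{itemize}
In both cases $Z_2\le e^{4B}$.
\end{proof}

\subsection{Jacobian Perturbation}\label{app:perturb}

\begin{proof}[Proof of Lemma~\ref{lem:perturb}]
Write $\cS_i:=\cS_i(W)$ and $\theta:=e^{2R}-1$. Each logit $\langle w_r,x_i\rangle$ is within $R$ of its initial value. So $\cS_{i,r}/\cS^*_{i,r}\in[e^{-2R},e^{2R}]$, and hence $|\cS_{i,r}-\cS^*_{i,r}|\le\theta\cS^*_{i,r}$. Summing over $r$ and using Eq.~\eqref{eq:init}, we get $|\langle a_\ell,\cS_i\rangle|=|\langle a_\ell,\cS_i-\cS_i^*\rangle|\le\theta$. Therefore
\begin{align*}
\big|\cS_{i,r}\,(a_{\ell,r}-\langle a_\ell,\cS_i\rangle)-\cS^*_{i,r}\,a_{\ell,r}\big|
\le &~ |\cS_{i,r}-\cS^*_{i,r}|+\cS_{i,r}\,|\langle a_\ell,\cS_i\rangle| \\
\le &~ (\theta+(1+\theta)\theta)\,\cS^*_{i,r} \\
= &~ (e^{4R}-1)\,\cS^*_{i,r},
\end{align*}
where the first step is the triangle inequality, the second step uses the two bounds above, and the last step uses $(1+\theta)^2=e^{4R}$. By Eq.~\eqref{eq:jacobian}, each entry of $J(W)-J^*$ is thus at most $e^{4R}-1$ times the corresponding entry of $J^*$ in absolute value.
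\end{proof}

\section{Induction}\label{app:induction}

\subsection{Main Result}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:trace}, with probability at least $1-\delta$ we have $\lambda\le\tr(H^*)\le nke^{4B}$. On this event, the hypotheses on $m$ and $\eta$ give
\begin{align*}
10^4\lambda^{-2}\tr(H^*)\|Y\|_F^2\le10^4\lambda^{-2}n^2ke^{4B}\le m,
\qquad
m\eta\tr(H^*)\le0.1e^{-8B}\le\tfrac14,
\end{align*}
where the first chain uses $e^{14B}\ge e^{14}>10^4$ and $\log(nk/\delta)>1$. So Lemma~\ref{lem:induction} applies, and
\begin{align*}
\|F(\wh T)-Y\|_F^2\le n\exp(-m\eta\lambda\wh T)\le\epsilon .
\end{align*}
\end{proof}

\subsection{Induction for Weights and Loss}\label{app:step}

\begin{proof}[Proof of Lemma~\ref{lem:induction}]
Let $K:=\|J^*\|_F=\sqrt{m\tr(H^*)}$ and $R:=2\|Y\|_F/s$. All $nk$ singular values of $J^*$ lie in $[s,K]$. The two hypotheses say that $R\le s/(50K)$ and $\eta K^2\le1/4$. In particular $R\le0.02$, so $e^{4R}-1\le5R$. Lemma~\ref{lem:perturb} then gives
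\begin{align}\label{eq:ball}
\|J(W)-J^*\|\le0.1s
\qquad\text{on the ball } \|W-W(0)\|_F\le R .
\end{align}

Both bounds hold at $\tau=0$, since $F(0)=0$. Assume that they hold at $\tau$, and write
\begin{align*}
u:=F(\tau)-Y,\qquad u':=F(\tau+1)-Y,\qquad g:=J(W(\tau))^\top u .
\end{align*}

\noindent{\bf The step stays in the ball.}
The Weights Bound places $W(\tau)$ within $R-2\|u\|_2/s$ of $W(0)$. So Eq.~\eqref{eq:ball} gives
\begin{align}\label{eq:grad}
0.9s\|u\|_2\le\|g\|_2\le1.1K\|u\|_2 .
\end{align}
The step has length $\eta\|g\|_2\le1.1\|u\|_2/(4K)\le2\|u\|_2/s$. Hence the whole segment from $W(\tau)$ to $W(\tau+1)$ lies in the ball.

\medskip\noindent{\bf The step decreases the loss.}
Let $\bar J:=\int_0^1J(W(\tau)-t\eta g)\,\mathrm dt$, so that $u'=u-\eta\bar Jg$. By Eq.~\eqref{eq:ball}, both $\bar J$ and $J(W(\tau))$ are within $0.1s$ of $J^*$. Thus $\|\bar J\|\le1.1K$, and $\|\bar J^\top u-g\|_2\le0.2s\|u\|_2\le\frac29\|g\|_2$ by Eq.~\eqref{eq:grad}. We obtain
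\begin{align}
\|u'\|_2^2
= &~ \|u\|_2^2-2\eta\langle\bar J^\top u,g\rangle+\eta^2\|\bar Jg\|_2^2 \notag\\
\le &~ \|u\|_2^2-\tfrac{14}{9}\eta\|g\|_2^2+1.21\eta^2K^2\|g\|_2^2 \notag\\
\le &~ \|u\|_2^2-1.25\,\eta\|g\|_2^2, \label{eq:descent}
\end{align}
where the first step expands the square, the second step uses the two bounds on $\bar J$, and the last step uses $\eta K^2\le1/4$.

\medskip\noindent{\bf The two bounds at $\tau+1$.}
Apply the lower bound of Eq.~\eqref{eq:grad} to both factors of $\|g\|_2$ in Eq.~\eqref{eq:descent}. Since $1.25\cdot0.81>1$, we get $\|u'\|_2^2\le(1-\eta s^2)\|u\|_2^2$. As $\eta s^2=m\eta\lambda\le1/4$, the Loss Bound follows.

Now apply it to just one factor. This gives
\begin{align*}
\|u'\|_2^2\le\|u\|_2^2-s\eta\|g\|_2\|u\|_2\le\big(\|u\|_2-\tfrac s2\eta\|g\|_2\big)^2 .
\end{align*}
The last bracket is nonnegative because $\eta\|g\|_2\le2\|u\|_2/s$. Taking square roots, we have
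\begin{align*}
\|W(\tau+1)-W(\tau)\|_F+\tfrac2s\|u'\|_2\le\tfrac2s\|u\|_2 .
\end{align*}
The Weights Bound at $\tau+1$ follows from the one at $\tau$ and the triangle inequality.
\end{proof}

\section{Discussion}\label{app:discussion}

The parameter $B$ grows linearly in $\sigma$, but the kernel of a very wide network has size $e^{\sigma^2}$. If both $\sigma$ and $m$ are unrestricted, the prescribed learning rate can therefore overshoot. This happens whatever constants are placed in front of the bounds on $m$ and $\wh T$.

\begin{claim}\label{cla:counter}
Let $n=d=k=1$, $x_1=y_1=1$ and $\eta=0.1\lambda/(me^{16B})$. Fix $C$, $\epsilon$, $\delta$ and any $c>0$. For every sufficiently large $\sigma$, with probability tending to $1$ as $m\to\infty$,
\begin{align*}
m\ge c\lambda^{-2}e^{18B}\log^2(1/\delta),
\qquad
\wh T:=1\ge c(m\eta\lambda)^{-1}\log(1/\epsilon),
\qquad
|F(\wh T)-Y|>1 .
\end{align*}
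\end{claim}
\begin{proof}
All limits are in probability. By the law of large numbers, $\lambda=m\sum_r(\cS^*_{1,r})^2\to e^{\sigma^2}$. Hence $m\eta\lambda\to\gamma:=0.1\exp(2\sigma^2-16B)$. For large $\sigma$ we have $\gamma>\max\{2,c\log(1/\epsilon)\}$, and the first two inequalities follow.

The first GD step adds $a_{1,r}h_r$ to $w_r$, where $h_r:=m\eta\cS^*_{1,r}$. Note that $\max_rh_r\le m\eta\sqrt{\lambda/m}\to0$. Summing over the pairs of neurons, we find
\begin{align*}
F(1)=m\,\frac{\sum_r\cS^*_{1,r}\sinh h_r}{\sum_r\cS^*_{1,r}\cosh h_r}
\ge\frac{m\eta\lambda}{\cosh(\max_rh_r)}\to\gamma>2 ,
\end{align*}
which gives the third inequality.
\end{proof}

\end{document}
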